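# Optimal Estimation and Robust Uniform Inference in Regression Discontinuity Designs without Smooth Distribution Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for quantile treatment effects in regression discontinuity designs assume that conditional distribution or quantile functions are smooth in the running variable. This does not follow from the assumptions made for mean effects, and without it a bias-corrected uniform band can have coverage tending to zero. We suppose instead that regressions have $s$ derivatives for some arbitrary set of transformations of the outcome. The jump or kink for another transformation can then be estimated at the usual rate if and only if that transformation lies in an explicit interpolation space. The interpolation norm gives the asymptotic minimax risk up to constant factors. In fuzzy designs with a bounded outcome density, if the assumption made for means holds for smooth transformations of the outcome, the minimax rate for the quantile treatment effect process is exactly $n^{-s/(2s+1)}\log n$. Slightly stronger assumptions remove the logarithm. We construct asymptotically exact uniform bands for the complier distributions and, when complier densities are continuous, for the quantile effects.

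**Keywords:** bias correction, interpolation space, local Wald estimator, minimax rate, multiplier bootstrap, quantile, regression discontinuity design, regression kink design

**JEL Codes:** C13, C14, C21

## 1 Introduction

Applied researchers who use a regression discontinuity design (RDD) assume that $E[Y\mid X=x]$ has $s$ bounded derivatives on each side of the cutoff. This delivers the rate $n^{-s/(2s+1)}$ and justifies bias correction. The assumption is made as readily for a smooth transformation of $Y$ as for $Y$ itself.

Distributional methods make it for the indicators $1\{Y\le y\}$, uniformly in $y$. Chiang, Hsu, and Sasaki (2019), henceforth CHS, build robust uniform inference for fuzzy quantile effects on this condition. It is an assumption of a different kind. If $Y=X+V$ with $V$ independent of $X$, three derivatives of $P(Y\le y\mid X=x)$ require two derivatives of the density of $V$. The condition can fail because one subgroup's outcome distribution has an edge that moves with $X$, even if every individual responds linearly. Section 5 gives such a design in which bias-corrected bands have coverage tending to zero.

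This paper asks which effects can be learned as well as mean effects when their own regression functions are not smooth. There are three main results.

First, we answer the question for an arbitrary outcome space and an arbitrary set of transformations with smooth regressions. Theorem 1 gives a necessary and sufficient condition for a target transformation to inherit the usual rate, in both the RDD and the regression kink design (RKD). The regression function of such a target need not be differentiable.

Second, Theorem 2 gives exact minimax rates for the whole quantile treatment effect process in the fuzzy RDD. With a bounded outcome density, smoothness for smooth transformations yields the rate for means multiplied by $\log n$, and this factor is necessary.

Third, Theorem 3 restores robust uniform inference. The bands can use local quadratic fits with a baseline bandwidth of order $n^{-1/5}$, as in CHS, and their width then has the same order as in CHS. They need neither a density estimate nor a known smoothness constant.

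Section 2 reviews earlier work, and Section 3 describes the procedure. Section 4 states the main results. Section 5 presents the example, Section 6 treats kinks, and Section 7 summarizes. Proofs are in the appendix.

## 2 Relation to the Literature

**Literature on Quantile Effects in Local Designs:** Frandsen, Frölich, and Melly (2012) identify and estimate complier quantile effects. Qu and Yoon (2019) and CHS extend the bias correction of Calonico, Cattaneo, and Titiunik (2014) to uniform inference. The former assume smooth conditional quantiles and the latter smooth conditional distribution functions. Recent work on Wasserstein effects (Schindl and Wasserman, 2026) and covariate adjustment (Ma, Sasaki, and Yu, 2026) builds on these two approaches. Our multiplier bootstrap follows CHS, and our inversion of distribution bands follows Chernozhukov, Fernández-Val, Melly, and Wüthrich (2020). Requiring an assumption to hold across transformations of the outcome is in the spirit of Roth and Sant'Anna (2023).

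**Literature on Optimal Estimation:** The benchmark rates are due to Stone (1980), and to Porter (2003) for the RDD. Donoho and Liu (1991) express the minimax risk for a linear functional on a convex class through a modulus of continuity. Armstrong and Kolesár (2018) use this modulus for optimal RDD inference. Theorem 1 in effect evaluates the modulus when smoothness is imposed on transformations other than the target.

**Literature on Interpolation Spaces:** Lions and Peetre (1964) describe boundary values of vector-valued curves by real interpolation; see Bergh and Löfström (1976, Chapter 3). Our decomposition and its dual are adapted from that theory, although the proof is self-contained. Smale and Zhou (2003) use the same spaces to describe approximation error in learning theory. We are not aware of an earlier characterization of estimable jumps and kinks in these terms.

**Literature on Multiscale Estimation:** The closest estimator we know is that of Tang and Yang (2025), who regress wavelet coefficients of a conditional law on covariates with level-dependent bandwidths. They assume a density that is Hölder smooth in the covariates, and their bandwidths grow with the level. Ours shrink, because our finer pieces have rougher regressions. Smoothed indicators also appear in multilevel Monte Carlo (Giles, Nagapetyan, and Ritter, 2015).

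## 3 An Overview

We observe i.i.d. copies $(Y_i,D_i,X_i)$, $i\le n$, with $D_i$ binary and the cutoff at zero. Write
$$m_d(x;\phi)=E[\phi(Y)1\{D=d\}\mid X=x],\qquad \mu_d(x,y)=P(Y\le y,D=d\mid X=x).$$
The complier distribution functions identified by Frandsen, Frölich, and Melly (2012) are
$$F_d(y)=\frac{\mu_d(0^+,y)-\mu_d(0^-,y)}{\pi_d},\qquad \pi_d=m_d(0^+;1)-m_d(0^-;1).$$
Let $Q_d$ be the left inverse of $F_d$. The target is $\tau=Q_1-Q_0$ on $[a,1-a]$, where $0<a<1/2$. Units are chosen so that the relevant quantiles lie in $[-1,1]$. The norm $\|\cdot\|$ is the supremum over $y\in[-1,1]$ or over $\theta\in[a,1-a]$, as appropriate.

Let $\omega_i^\pm(b)$ be the intercept weights of the one-sided local polynomial regressions of order $s-1$ with bandwidth $b$, and put $\omega_i=\omega_i^+-\omega_i^-$. The kernel $K$ is continuous on $[-1,1]$, positive on $(-1,1)$, and zero outside $[-1,1]$.

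We split the indicator into smooth pieces. Fix a $C^\infty$ function $H$ that equals $0$ on $(-\infty,-1]$, equals $1$ on $[1,\infty)$, and increases strictly in between. Define
$$w_j=2^{-j},\qquad H_{j,y}(t)=H\big((y-t)/w_j\big),\qquad \psi_{0,y}=H_{0,y},\qquad \psi_{j,y}=H_{j,y}-H_{j-1,y}\quad(j\ge1).$$
For a nonrandom baseline bandwidth $h$ and a fixed $\gamma\in(0,1]$, put
$$N=nh,\qquad h_j=hw_j^\gamma,\qquad J=\lceil(\log_2N)/(1+\gamma)\rceil .$$
Each piece is estimated with its own bandwidth:
$$\hat F_d(y)=\frac1{\hat\pi_d}\sum_{j=0}^J\sum_{i=1}^n\omega_i(h_j)\,\psi_{j,y}(Y_i)1\{D_i=d\},\qquad \hat\pi_d=\sum_{i=1}^n\omega_i(h)1\{D_i=d\}.\tag{3.1}$$
Let $\hat Q_d(\theta)=\inf\{y\in[-1,1]:\hat F_d(y)\ge\theta\}$, with $\inf\emptyset=1$, and let $\hat\tau=\hat Q_1-\hat Q_0$.

Fine pieces have rough regressions but are rarely nonzero. Suppose the regression of piece $j$ has an $s$-th derivative of order $w_j^{-r}$. Its bias is then of order $h^sw_j^{\gamma s-r}$, and its variance is of order $w_j^{1-\gamma}/N$. Both decrease geometrically in $j$ when $r/s<\gamma<1$.

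**Algorithm 1 (Uniform Confidence Bands).**

*Step 1.* Compute (3.1). Let $\hat e_{ij}(y,d)$ be $\psi_{j,y}(Y_i)1\{D_i=d\}$ minus the fitted intercept of that piece on the side containing $X_i$. Define $\hat e_i(d)$ in the same way from $1\{D_i=d\}$.

*Step 2.* With i.i.d. standard normal $\xi_i$ independent of the data, form
$$\hat{\mathbb G}_d(y)=\frac{\sqrt N}{\hat\pi_d}\sum_{i=1}^n\xi_i\Big\{\sum_{j=0}^J\omega_i(h_j)\hat e_{ij}(y,d)-\hat F_d(y)\,\omega_i(h)\hat e_i(d)\Big\}.$$

*Step 3.* Let $\hat\delta$ be the conditional $(1-\alpha)$-quantile of $N^{-1/2}\max_d\|\hat{\mathbb G}_d\|$. The band for $F_d$ is $\hat F_d\pm\hat\delta$. It implies the following band for $\tau(\theta)$:
$$\big[\hat Q_1(\theta-\hat\delta)-\hat Q_0(\theta+\hat\delta),\ \hat Q_1(\theta+\hat\delta)-\hat Q_0(\theta-\hat\delta)\big].\tag{3.2}$$

*Step 4.* Recompute $\hat\tau$ from $\hat F_d+N^{-1/2}\hat{\mathbb G}_d$ and call the result $\hat\tau^\xi$. Let $\hat\delta_\tau$ be the conditional $(1-\alpha)$-quantile of $\|\hat\tau^\xi-\hat\tau\|$. The direct band for $\tau$ is $\hat\tau\pm\hat\delta_\tau$.

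## 4 A Unified Framework

### 4.1 The General Framework

Fix integers $0\le v<s$ and a constant $M\ge4$. For a function $m$ on $[-1,0)\cup(0,1]$, let $[m]_s$ be the larger of the Lipschitz constants of $m^{(s-1)}$ on the two sides. It is infinite if that derivative does not exist.

Let $W$ take values in any probability space $(\mathcal W,\nu)$. For instance, $W$ may be $(Y,D)$ with a vector outcome. Write $m(x;\phi)=E[\phi(W)\mid X=x]$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ and the inner product $\langle\cdot,\cdot\rangle$ refer to $\nu$. Let $\mathcal B$ be any subset of $L^2(\nu)$.

**Assumption 1.** (i) $X$ has a density between $1/M$ and $M$ on $[-1,1]$. (ii) For $0<|x|\le1$, the law of $W$ given $X=x$ has $\nu$-density at most $M$. (iii) $[m(\cdot;\phi)]_s\le1$ for every $\phi\in\mathcal B$.

Thus $\mathcal B$ lists the transformations for which smoothness is granted. The target is
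$$T(g)=m^{(v)}(0^+;g)-m^{(v)}(0^-;g),\qquad g\in L^2(\nu),$$
with $v=0$ for the RDD and $v=1$ for the RKD. Local Wald estimands are ratios of such quantities. Let $\mathcal R_n(g)$ be the minimax root mean squared error for $T(g)$ from $n$ i.i.d. copies of $(W,X)$, over the laws that satisfy Assumption 1 and for which $T(g)$ exists.

### 4.2 A Characterization of the Estimable Effects

Let $\bar{\mathcal B}$ be the smallest convex symmetric subset of $L^2(\nu)$ that contains $\mathcal B$ and all constants and is closed under $\|\cdot\|_1$-convergence within $L^2(\nu)$. Let $\Lambda(\phi)=\inf\{\lambda>0:\phi\in\lambda\bar{\mathcal B}\}\in[0,\infty]$. The function
$$\kappa(t)=\inf_{\phi\in L^2(\nu)}\big\{\|g-\phi\|_2+t\Lambda(\phi)\big\}$$
measures how well $g$ can be approximated by transformations with smooth regressions. Define
$$I(g)=\Big(\int_0^\infty\{t^{-\vartheta}\kappa(t)\}^q\,\frac{dt}t\Big)^{1/q},\qquad \vartheta=\frac{2v+1}{2s+1},\qquad q=\frac{2s+1}{s+v+1}.$$
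This is the real interpolation seminorm with indices $(\vartheta,q)$ between $\|\cdot\|_2$ and $\Lambda$.

**Theorem 1 (Characterization).** *Let $\beta=(s-v)/(2s+1)$. There are constants $0<c<C<\infty$, depending only on $s$ and $M$, such that for every $(\mathcal W,\nu)$, every $\mathcal B$, and every $g\in L^2(\nu)$,*
$$c\,I(g)\le\liminf_{n\to\infty}n^\beta\mathcal R_n(g)\le\limsup_{n\to\infty}n^\beta\mathcal R_n(g)\le C\,I(g).$$
*In particular, $T(g)$ can be estimated at the rate $n^{-\beta}$ if and only if $I(g)<\infty$. In that case $T(g)$ exists under every law satisfying Assumption 1.*

The proof is in Appendix A.2. The standard analysis of local polynomials requires $\Lambda(g)<\infty$. The following corollary, proved in Appendix A.3, shows how much weaker the condition $I(g)<\infty$ is.

**Corollary 1 (Distribution Functions).** *Let $\nu$ be uniform on $[-1,1]$ and let $g=1\{\cdot\le y\}$ with $|y|<1$. Let $\mathcal B=\{\phi:\|\phi^{(k)}\|_{L^p}\le1\}$ for an integer $k\ge1$ and $1\le p\le\infty$. For $p=1$, read the norm as the total variation of $\phi^{(k-1)}$. Put $r=k-1/p$. Then the rate $n^{-\beta}$ is attainable if and only if*
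$$r<\frac{s-v}{2v+1}.$$

Smoothness of the conditional distribution function corresponds to $k=p=1$, that is, to $r=0$. In the RDD, every $r<s$ suffices.

### 4.3 Fuzzy Quantile RDD Revisited

We return to Section 3, with $v=0$. For $0<w\le1$, let $\Phi_w$ contain the $C^\infty$ functions $\phi$ on $\mathbb R$ such that $|\phi^{(k)}|\le w^{-k}$ for $0\le k\le s$ and $\phi'$ vanishes outside an interval of length $4w$. For $0\le r\le s$, let $\mathcal Q_r$ be the class of laws satisfying the following assumption.

**Assumption 2.**
(i) $X$ has a density between $1/M$ and $M$ on $[-1,1]$. For $0<|x|\le1$, the density of $Y$ given $X=x$ is at most $M$.
(ii) $[m_d(\cdot;\phi)]_s\le Mw^{-r}$ for $d\in\{0,1\}$, $0<w\le1$, and $\phi\in\Phi_w$.
(iii) $\pi_1\ge1/M$. Each $F_d$ is a distribution function with $F_d(-1)\le a/2$ and $F_d(1)\ge1-a/2$, and $Q_d$ is $M$-Lipschitz on $(a/2,1-a/2)$.

Part (i) asks for no continuity of any density. Parts (i) and (ii) imply that the limits defining $F_d$ exist; see (A.5). Part (iii) is the usual requirement of a first stage and of complier densities bounded away from zero. Part (ii) replaces Assumption FQRD (i) of CHS, and it has the following sufficient conditions.

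**Proposition 1 (Primitive Conditions).** *Under Assumption 2 (i), part (ii) holds for some $M$ in each of these cases.*

*(a) Smooth distribution functions, with $r=0$: $\sup_{d,\,y\le\infty}[\mu_d(\cdot,y)]_s<\infty$.*

*(b) Smooth individual responses, with $r=s-1$: on each side of the cutoff, $D$ is a function of a type $U$ of arbitrary dimension, and $Y=\mathsf y(X,U)$. The $x$-derivatives of orders $1,\dots,s$ of $\mathsf y(x,u)$ and of $\log f_{U|X}(u\mid x)$ are uniformly bounded.*

*(c) Smooth means, with $r=s$ after rescaling $X$: for each $d$ and each bounded $\phi$ with $s$ bounded continuous derivatives, $m_d^{(s-1)}(\cdot;\phi)$ is Lipschitz on some interval on each side of, and adjacent to, the cutoff.*

The proof is in Appendix A.4. Case (b) is a smooth version of the model of Lee (2008) and imposes no rank invariance. In case (c), both the intervals and the Lipschitz constants may depend on $\phi$ in any way. That case says only that the assumption made for mean effects does not hinge on the functional form of the outcome.

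**Theorem 2 (Minimax Rates for the Quantile Effect Process).** *Let*
$$\varrho_n=n^{-s/(2s+1)}\ \text{ if }r<s,\qquad \varrho_n=n^{-s/(2s+1)}\log n\ \text{ if }r=s.$$

*(i) Take $h=n^{-1/(2s+1)}$, with $\gamma\in(r/s,1)$ if $r<s$ and $\gamma=1$ if $r=s$. Then $\max_d\|\hat F_d-F_d\|$ and $\|\hat\tau-\tau\|$ are $O_p(\varrho_n)$ uniformly over $\mathcal Q_r$.*

*(ii) For some $c>0$, $\liminf_n\inf_{\check\tau}\sup_{P\in\mathcal Q_r}P(\|\check\tau-\tau\|\ge c\varrho_n)>0$, where the infimum is over all estimators.*

The proof is in Appendix A.5.

### 4.4 Multiplier Bootstrap

**Theorem 3 (Robust Uniform Inference).** *Let $0<\gamma<1$, $h\to0$, $N\to\infty$, and*
$$\sqrt N\,B_n\to0,\qquad\text{where } B_n=h^s\sum_{j=0}^Jw_j^{\gamma s-r}.\tag{4.1}$$

*(i) Uniformly over $\mathcal Q_r$, $P(\max_d\|\hat F_d-F_d\|\le\hat\delta)\to1-\alpha$. On this event, (3.2) covers $\tau$ on all of $[a,1-a]$.*

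*(ii) $P(\|\hat\tau-\tau\|\le\hat\delta_\tau)\to1-\alpha$ uniformly over any subclass of $\mathcal Q_r$ in which $Q_0'$ and $Q_1'$ exist on $(a/2,1-a/2)$ and have a common modulus of continuity.*

*In each case the bands have width $O_p(N^{-1/2})$.*

The proof is in Appendix A.6. Part (ii) restricts only the complier densities at the cutoff.

**Remark 1.** If $r<s$ and $\gamma>r/s$, then (4.1) reads $nh^{2s+1}\to0$. This is the bias condition of CHS for polynomial order $s-1$, and the width can come within any diverging factor of the minimax rate.

**Remark 2.** Take $r=s=3$ and $h\asymp n^{-1/5}$. Then $\sqrt NB_n\asymp n^{-1/5+12(1-\gamma)/\{5(1+\gamma)\}}$, which vanishes when $\gamma>11/13$. Local quadratic fits with this bandwidth and $\gamma=0.9$ are therefore valid in all three cases of Proposition 1, without knowledge of $r$ or $M$.

## 5 An Analytic Illustration

Let $X$ and $V$ be uniform on $[-1,1]$. Let a unit be a complier or an always-taker with equal probabilities, with type, $X$, and $V$ mutually independent. Put $\eta_0=1/2-a$ and
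$$Y^0=Y^1=V\ \text{ for compliers},\qquad Y^0=Y^1=X+\eta_0V\ \text{ for always-takers}.$$
The treatment has no effect, the first stage is strong, the complier densities are constant, and all responses are linear. By Proposition 1 (b), Theorems 2 and 3 apply with $r=s-1$ for every $s$ and a suitable $M$.

Let $\tilde\tau$ be the conventional estimator, which applies a local polynomial of any fixed order with one bandwidth $h$ to the indicators.

**Proposition 2.** *In this design, if $h\to0$ and $nh^3\to\infty$, then $P(\|\tilde\tau-\tau\|\ge ch)\to1$ for some $c>0$. Hence every band centered at $\tilde\tau$ with half-width $O_p(N^{-1/2})$ has coverage tending to zero.*

The proof is in Appendix A.7. The band of CHS has this form when its density estimates stay away from zero, for example when the true densities are used. Both bandwidth orders in their practical guide, $n^{-1/5}$ and $n^{-1/4}$, are covered. This does not contradict their theorem, since their smoothness assumption fails here. The failure is specific to uniform inference: for each fixed $y$, the functions $\mu_d(\cdot,y)$ are affine on each side close enough to the cutoff.

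## 6 Extension to Kink Designs

For $v=1$, the threshold in Corollary 1 drops from $s$ to $(s-1)/3$. The range $(s-1)/3\le r<s$ therefore separates the two designs. There, the jump of a distribution function can be estimated at the rate for means, while no estimator attains the corresponding rate for its kink.

One integration restores the rate. Let $g(t)=(y-t)_+$, whose mean is the poverty gap at the line $y$. If $k=1$, then $\Lambda(g)<\infty$. If $k\ge2$, convolution with a smooth symmetric kernel of width $w$ gives $\phi$ with $\|g-\phi\|_2\le Cw^{3/2}$ and $\Lambda(\phi)\le Cw^{1-r}$. Hence $\kappa(t)\le Ct^{3/(2r+1)}$ for $t\le1$. By Theorem 1, the kink in the poverty gap can be estimated at the rate $n^{-(s-1)/(2s+1)}$ for every $r<s$.

## 7 Summary

An effect can be estimated at the usual RDD or RKD rate exactly when its transformation has a finite interpolation seminorm. In the fuzzy RDD with a bounded outcome density, the assumptions made for mean effects support estimation of the quantile effect process at the rate for means, up to a necessary logarithm. They also support asymptotically exact uniform inference.

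For practice, the procedure of CHS remains appropriate when smooth conditional distribution functions are credible, and its variance may be smaller by a constant factor. Algorithm 1 is intended for outcomes whose density may have edges or kinks in any compliance group. Our results are asymptotic and use nonrandom tuning parameters. We do not study data-driven tuning, finite-sample performance, or atoms in the outcome distribution.

## A Mathematical Appendix

Constants $c,C$ may change from line to line. In the proof of Theorem 1 they depend only on $s$, $M$, and the kernel, which we may fix. Elsewhere they may depend on other fixed quantities, but never on $n$ or $P$.

We use the Landau–Kolmogorov inequality
$$\sup_{0<|x|\le1}|m^{(v)}(x)|\le C\big(b^{-v}\sup|m|+b^{s-v}[m]_s\big),\qquad 0\le v<s,\quad 0<b\le1.\tag{A.1}$$
Together with the Arzelà–Ascoli theorem, it shows that $[\cdot]_s$ is lower semicontinuous under uniform convergence.

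### A.1 Auxiliary Lemmas

Let $\rho(u)=(1,u,\dots,u^{s-1})'$ and let $e_0,\dots,e_{s-1}$ be the coordinate vectors. Put $K_i^\pm=K(X_i/b)1\{\pm X_i>0\}$ and
$$\Gamma^\pm(b)=\frac1{nb}\sum_iK_i^\pm\rho(X_i/b)\rho(X_i/b)',\qquad \omega_i^\pm(b)=\frac{v!}{nb^{v+1}}\,e_v'\Gamma^\pm(b)^{-1}\rho(X_i/b)K_i^\pm .$$
For $b\le1$, the eigenvalues of $E\Gamma^\pm(b)$ are at least some $2c_0>0$. Let $\mathcal E(b)$ be the event that those of both $\Gamma^\pm(b)$ are at least $c_0$ and that $\#\{i:|X_i|\le b\}\le4Mnb$. Off $\mathcal E(b)$, set the weights to zero. This convention matters only for Theorem 1, since elsewhere the relevant events have probability tending to one.

**Lemma 1.** *Let $0<b\le1$.*

*(i) $P(\mathcal E(b)^c)\le Ce^{-cnb}$.*

*(ii) $|\omega_i^\pm(b)|\le C1\{|X_i|\le b\}/(nb^{v+1})$. On $\mathcal E(b)$, $|\sum_i\omega_i^\pm(b)m(X_i)-m^{(v)}(0^\pm)|\le Cb^{s-v}[m]_s$.*

*(iii) If $b_j\le1$ and $b_{j+1}\le\lambda b_j$ for some $\lambda<1$, then for all $x_j\ge0$,*
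$$\sum_i\Big(\sum_j|\omega_i(b_j)|x_j\Big)^2\le C_\lambda\sum_j\frac{x_j^2}{nb_j^{2v+1}}.$$

*Proof.* For (i), apply Bernstein's inequality to the count and to each matrix entry. The first bound in (ii) is immediate. The second follows from Taylor's theorem, because the weights are exact for polynomials of degree below $s$ and $\sum_i|\omega_i^\pm(b)|\le Cb^{-v}$. For (iii), if $j\le k$ then
$$\sum_i|\omega_i(b_j)\omega_i(b_k)|\le\frac C{nb_j^{v+1}b_k^v}\le\frac{C\lambda^{(k-j)/2}}{(nb_j^{2v+1})^{1/2}(nb_k^{2v+1})^{1/2}}.$$
Expand the square and use $2xy\le x^2+y^2$. ∎

**Lemma 2.** *Let $Z=\sum_iZ_i$ be a sum of independent centered $C^1$ processes on $[-1,1]$, and let $l\ge0$ be an integer. Suppose that, for all $y$,*
$$|Z_i(y)|+w_l|Z_i'(y)|\le A,\qquad \sum_iE\{Z_i(y)^2+w_l^2Z_i'(y)^2\}\le\sigma^2 .$$
*Then $E\|Z\|\le C\{\sigma\sqrt{l+2}+A(l+2)\}$. The same bound holds for $\sum_i\xi_iZ_i$, whether or not the $Z_i$ are centered.*

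*Proof.* On an interval of length $w_l$, $\sup|Z|$ is at most the average of $|Z|+w_l|Z'|$. Partition $[-1,1]$ into such intervals. Jensen's inequality gives
$$E\|Z\|^{l+2}\le(2/w_l)\sup_yE\big(|Z(y)|+w_l|Z'(y)|\big)^{l+2}.$$
Now $(2/w_l)^{1/(l+2)}\le2$. Bernstein's inequality bounds the $L^{l+2}$ norms of $Z(y)$ and $w_lZ'(y)$ by the stated quantity. It also applies with multipliers, since $E|\xi_i|^k\le k!/2$ for $k\ge2$. ∎

Fix a $C^\infty$ function $\eta$ on $[0,\infty)$ with $|\eta|\le1$, $\eta(x)=x^v/v!$ for $x\le1/2$, and $\eta(x)=0$ for $x\ge1$. Let $P_0$ be the law under which $X$ is uniform on $[-1,1]$ and $W\sim\nu$ is independent of $X$.

**Lemma 3.** *Take finitely many $b_j\in(0,1]$ with $b_{j+1}\le b_j/2$, functions $u_j$ with $\langle u_j,1\rangle=0$ and $\|u_j\|_2\le1$, and $\epsilon_j\ge0$ with $\sum_j\epsilon_j\sup|u_j|\le1/2$. Let $P$ have uniform $X$ and conditional $\nu$-density*
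$$1+1\{x>0\}\sum_j\epsilon_j\,\eta(x/b_j)\,u_j .$$
*Then under $P$,*
$$T(g)=\sum_j\epsilon_jb_j^{-v}\langle u_j,g\rangle,\qquad [m(\cdot;\phi)]_s\le C\max_j\epsilon_jb_j^{-s}|\langle u_j,\phi\rangle|,\qquad \mathrm{KL}(P^n,P_0^n)\le Cn\sum_j\epsilon_j^2b_j .$$

*Proof.* The first claim holds because $\eta^{(v)}(0)=1$. The second holds because $\eta^{(s)}(\cdot/b_j)$ vanishes outside $(b_j/2,b_j)$, and these intervals are disjoint. Finally,
$$\mathrm{KL}(P,P_0)\le\chi^2(P,P_0)\le\sum_{j,k}\epsilon_j\epsilon_k\min(b_j,b_k),$$
and $\min(b_j,b_k)\le2^{-|j-k|/2}\sqrt{b_jb_k}$. ∎

### A.2 Proof of Theorem 1

Since $|m(x;\phi)|\le M\|\phi\|_1$, the set $\{\phi:[m(\cdot;\phi)]_s\le1\}$ is $\|\cdot\|_1$-closed. It is convex and symmetric and contains the constants. Hence Assumption 1 (iii) is equivalent to $[m(\cdot;\phi)]_s\le\Lambda(\phi)$ for all $\phi$. The extended seminorm $\Lambda$ vanishes on constants and is $\|\cdot\|_1$-lower semicontinuous.

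The function $\kappa$ is nondecreasing, concave, and at most $\|g\|_2$. It is therefore either positive on $(0,\infty)$ or identically zero. Assume it is positive; the other case is treated in Step 2. For $j\in\mathbb Z$ and a number $h$ chosen below, put
$$t_j=2^{-j(s+v+1)},\qquad \kappa_j=\kappa(t_j),\qquad z_j=(t_j^{-\vartheta}\kappa_j)^q,\qquad b_j=h(t_j\kappa_j)^{1/(s+v+1)}.$$
By monotonicity of $\kappa$, $S=\sum_jz_j\asymp I(g)^q$ and $b_{j+1}\le b_j/2$. Direct substitution gives
$$\frac{b_j^{s-v}\kappa_j}{t_j}=h^{s-v}z_j,\qquad \frac{\kappa_j^2}{b_j^{2v+1}}=\frac{z_j}{h^{2v+1}},\qquad \frac{b_j^{2s+1}}{t_j^2}=h^{2s+1}z_j.\tag{A.2}$$
Note also that $1-\beta=1/q$.

**Step 1 (upper bound, fine pieces).** Suppose $S<\infty$ and set $h=(nS)^{-1/(2s+1)}$. Choose $\phi_j$ with $\|g-\phi_j\|_2+t_j\Lambda(\phi_j)\le2\kappa_j$, and put $g_j=\phi_{j+1}-\phi_j$. Then $\|g_j\|_2\le4\kappa_j$ and $\Lambda(g_j)\le C\kappa_j/t_j$.

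Fix $k$ and take $n$ so large that $b_{-k}\le1$. Sums in this step run over $j\ge-k$. Since $\kappa_j\le S^{1/q}t_j^\vartheta$, we have $g=\phi_{-k}+\sum_jg_j$ in $L^2(\nu)$.

Put $\sigma_j^2=\kappa_j^2/(nb_j^{2v+1})$. By (A.2),
$$\Big(\sum_j\sigma_j^2\Big)^{1/2}\le\Big(\frac S{nh^{2v+1}}\Big)^{1/2}=h^{s-v}S=n^{-\beta}S^{1/q}.$$
By (A.1) with $b=b_j$,
$$\sup_x|m^{(v)}(x;g_j)|\le C\{\sigma_j(nb_j)^{1/2}+h^{s-v}z_j\}.\tag{A.3}$$
The right side is summable, and $\sum_jm(\cdot;g_j)$ converges uniformly. Hence $T(g)$ exists and equals $T(\phi_{-k})+\sum_jT(g_j)$.

Estimate the last sum by $\sum_j\sum_i\omega_i(b_j)g_j(W_i)$, which almost surely has finitely many nonzero terms. By Assumption 1 (ii) and Lemma 1 (iii), its variance given the $X_i$ is at most $C\sum_j\sigma_j^2$. By Lemma 1 (ii) and (A.3), its conditional bias is at most
$$Ch^{s-v}S+C\sum_j\sigma_j(nb_j)^{1/2}1_{\mathcal E(b_j)^c}.$$
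By Lemma 1 (i), the $L^2$ norm of the second term is at most $C\sup_j\sigma_j\sum_j(nb_j)^{1/2}e^{-cnb_j}$. This is at most $C\sup_j\sigma_j$, because $b_{j+1}\le b_j/2$. The root mean squared error is therefore at most $Cn^{-\beta}S^{1/q}$.

**Step 2 (upper bound, coarse piece).** Write $t=t_{-k}$. We have $\|\phi_{-k}\|_2\le3\|g\|_2$ and $\Lambda(\phi_{-k})\le2\|g\|_2/t$. Estimate $T(\phi_{-k})$ with the single bandwidth $(t^2/n)^{1/(2s+1)}$. For large $n$, the same calculation gives error at most $C\|g\|_2t^{-\vartheta}n^{-\beta}$. Let $n\to\infty$ and then $k\to\infty$ to obtain the upper bound.

If $\kappa\equiv0$, then $\Lambda(g)=0$ by lower semicontinuity. This step then applies to $g$ itself for every $t$, so $n^\beta\mathcal R_n(g)\to0=I(g)$.

**Step 3 (bounded dual functions).** We claim that for each $t>0$ there is a bounded $u$ with
$$\|u\|_2\le1,\qquad |\langle u,\phi\rangle|\le t\Lambda(\phi)\ \text{ for all }\phi,\qquad \langle u,g\rangle\ge\kappa(t)/2.\tag{A.4}$$
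For $A>0$, define a seminorm on $L^2(\nu)$ by
$$p_A(f)=\inf\{\|f_1\|_2+t\Lambda(f_2)+A\|f_3\|_1:\ f=f_1+f_2+f_3,\ f_i\in L^2(\nu)\}.$$
Take decompositions of $g$ within $1/A$ of the infimum and let $A\to\infty$. Since $p_A(g)\le\|g\|_2$, we have $\|f_3\|_1\to0$. Along a subsequence, $f_1$ converges weakly in $L^2$ to some $f$. Then $f_2\to g-f$ weakly in $L^1$. By Mazur's lemma, $\Lambda$ is lower semicontinuous for this convergence, so
$$\lim_Ap_A(g)\ge\|f\|_2+t\Lambda(g-f)\ge\kappa(t).$$
Fix $A$ with $p_A(g)\ge\kappa(t)/2$. The Hahn–Banach theorem gives a linear functional that is dominated by $p_A$ and equals $p_A(g)$ at $g$. Since $p_A\le\min(\|\cdot\|_2,t\Lambda,A\|\cdot\|_1)$, its representer $u$ satisfies (A.4) and $|u|\le A$. Also $\langle u,1\rangle=0$, because $\Lambda(1)=0$.

**Step 4 (lower bound).** Fix $k$, and put $S_k=\sum_{|j|\le k}z_j$ and $h=(nS_k)^{-1/(2s+1)}$. For $|j|\le k$, let $u_j$ satisfy (A.4) at $t_j$ and let $\epsilon_j=c_1b_j^s/t_j$. The $u_j$ do not depend on $n$, so Lemma 3 applies for large $n$. With (A.2), it gives
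$$[m(\cdot;\phi)]_s\le Cc_1\Lambda(\phi),\qquad \mathrm{KL}(P^n,P_0^n)\le Cc_1^2,\qquad T(g)\ge\tfrac12c_1n^{-\beta}S_k^{1/q}.$$
For a small $c_1$ depending only on $s$, both $P$ and $P_0$ satisfy Assumption 1 and the divergence is at most one. Under $P_0$, $T(g)=0$. The two-point bound (Tsybakov, 2009, Theorem 2.2) yields $\liminf_nn^\beta\mathcal R_n(g)\ge cS_k^{1/q}$. Let $k\to\infty$. ∎

### A.3 Proof of Corollary 1

Here $\bar{\mathcal B}=\mathcal B$. For small $t$, put $w=t^{2/(2r+1)}$. The function $\phi=H((y-\cdot)/w)$ has $\|g-\phi\|_2\le w^{1/2}$ and $\Lambda(\phi)\le Cw^{-r}$. Thus $\kappa(t)\le Cw^{1/2}$.

For the converse, choose $\chi\in C_c^\infty(-1,1)$ with $\chi^{(k-1)}(0)>0$ and $\|\chi^{(k)}\|_2=1$. Define
$$u_{w,y}=w^{-1/2}\chi^{(k)}\big((\cdot-y)/w\big).$$
When $[y-w,y+w]\subset[-1,1]$, integration by parts and Hölder's inequality give
$$\|u_{w,y}\|_2=1,\qquad \langle u_{w,y},g\rangle=c_2w^{1/2},\qquad |\langle u_{w,y},\phi\rangle|\le Cw^{r+1/2}\Lambda(\phi),$$
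with $c_2>0$. Hence $c_2w^{1/2}\le\|g-\phi\|_2+Ct\Lambda(\phi)$ for every $\phi$.

So $\kappa(t)\asymp t^{1/(2r+1)}$ near zero. Since $\kappa$ is bounded, $I(g)<\infty$ if and only if $1/(2r+1)>\vartheta$. This is the stated condition. ∎

### A.4 Proof of Proposition 1

(a) Use $m_d(x;\phi)=\phi(\infty)\mu_d(x,\infty)-\int\phi'(y)\mu_d(x,y)\,dy$ and $\int|\phi'|\le4$.

(b) The $s$-th derivative in $x$ of $\phi(\mathsf y(x,u))f_{U|X}(u\mid x)$ is bounded by $Cf_{U|X}(u\mid x)\sum_{k=0}^s|\phi^{(k)}(\mathsf y(x,u))|$. On each side, the densities $f_{U|X}(\cdot\mid x)$ are within constant multiples of each other, so we may differentiate under the integral. The bound on the density of $Y$ gives $[m_d(\cdot;\phi)]_s\le C(1+\sum_{k=1}^sw^{1-k})\le Cw^{1-s}$.

(c) Consider the Banach space $C_b^s(\mathbb R)$ with norm $\max_{k\le s}\sup|\phi^{(k)}|$. Let $A_l$ be the set of $\phi$ for which both $m_d^{(s-1)}(\cdot;\phi)$ are $l$-Lipschitz on $[-1/l,0)$ and on $(0,1/l]$. These sets are closed, convex, and symmetric, and they cover the space. By Baire's theorem, one of them contains a ball around zero. Rescale $X$ by that $l$, and note that members of $\Phi_w$ have norm at most $w^{-s}$. ∎

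### A.5 Proof of Theorem 2

**Step 1 (preliminary bounds).** The functions $H_{j,y}$, $\psi_{j,y}$, and $w_j\partial_y\psi_{j,y}$ lie in $C\Phi_{w_j}$. For $j\ge1$, the last two vanish outside $[y-2w_j,y+2w_j]$. By Assumption 2 (ii), and by (A.1) if $s\ge2$, their regressions are Lipschitz on each side with a constant depending on $j$ but not on $y$ or $P$.

Also $|m_d(x;H_{j,y})-\mu_d(x,y)|\le2Mw_j$. Letting $x\to0^\pm$ and then $j\to\infty$ shows that the limits $\mu_d(0^\pm,y)$ exist and that
$$\sup_{P,y}|\mu_d(x,y)-\mu_d(0^\pm,y)|\to0\quad\text{as }x\to0^\pm.\tag{A.5}$$
Since $|\pi_0|=\pi_1\ge1/M$, each $F_d$ is $2M^2$-Lipschitz.

We have $nh_J\ge\sqrt N/2$, so $\bigcap_{j\le J}\mathcal E(h_j)$ has probability tending to one, uniformly in $P$. Condition on values of the $X_i$ in this event. Suppressing $d$, define
$$Z_{k,l}(y)=\sum_i\sum_{j=k}^l\omega_i(h_j)\big\{\psi_{j,y}(Y_i)1\{D_i=d\}-m_d(X_i;\psi_{j,y})\big\},$$
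and let $Z_*=\sum_i\omega_i(h)\{1\{D_i=d\}-m_d(X_i;1)\}=O_p(N^{-1/2})$. Since $\sum_{j\le J}\psi_{j,y}=H_{J,y}$, Lemma 1 (ii) gives, uniformly in $y$,
$$\hat\pi_d\hat F_d=\pi_dF_d+Z_{0,J}+O(B_n+w_J),\qquad \hat\pi_d=\pi_d+Z_*+O(h^s).\tag{A.6}$$

The conditional second moments of $\psi_{j,y}(Y)$ and $w_j\partial_y\psi_{j,y}(Y)$ are at most $Cw_j$. By Lemma 1, Lemma 2 applies to $Z_{k,l}$ with
$$\sigma^2=CN^{-1}\sum_{j=k}^lw_j^{1-\gamma},\qquad A=C/(Nw_J^\gamma)\le C'w_J .$$
Therefore
$$E\|Z_{k,l}\|\le C\Big\{\frac{l+2}N\sum_{j=k}^lw_j^{1-\gamma}\Big\}^{1/2}+C(l+2)w_J.\tag{A.7}$$
If $\gamma<1$, then $\sqrt NJ^2w_J\to0$. Summing (A.7) over single levels gives
$$\sqrt N\sum_{j=k}^JE\|Z_{j,j}\|\le C\sum_{j\ge k}\sqrt{j+2}\;w_j^{(1-\gamma)/2}+o(1),\tag{A.8}$$
and the series on the right converges.

**Step 2 (upper bounds).** Here $h^s=N^{-1/2}$ and $w_J\le N^{-1/2}$. If $r<s$, then $B_n\le Ch^s$, and (A.8) gives $\|Z_{0,J}\|=O_p(h^s)$. If $r=s$ and $\gamma=1$, then $B_n=(J+1)h^s$, and (A.7) with $(k,l)=(0,J)$ gives $\|Z_{0,J}\|=O_p(Jh^s)$. In both cases (A.6) yields $\|\hat F_d-F_d\|=O_p(\varrho_n)$.

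If $\|\hat F_d-F_d\|\le\varepsilon$ and $\theta\pm\varepsilon\in(a/2,1-a/2)$, then
$$Q_d(\theta-\varepsilon)\le\hat Q_d(\theta)\le Q_d(\theta+\varepsilon).\tag{A.9}$$
Since $Q_d$ is $M$-Lipschitz there, part (i) follows.

**Step 3 (lower bounds).** Apply Lemma 3 with $W=Y$, $\nu$ uniform on $[-1,1]$, and $D=1\{X>0\}$. All outcome densities then lie in $[1/4,3/4]$ on $[-1,1]$, so Assumption 2 (i) and (iii) hold. Put $h=n^{-1/(2s+1)}$ and $\epsilon=c_1h^s$ with $c_1$ small.

For $r<s$, use the single function $u_{1/2,0}$ of Appendix A.3 with $k=p=1$, bandwidth $h$, and amplitude $\epsilon$. Assumption 2 (ii) holds even with $r=0$, and the divergence is at most $Cc_1^2$. The value $\tau(1/2)$ moves by at least $c\epsilon$. The two-point bound gives the claim.

For $r=s$, use the functions $u_{w,y}$ with $k=s$ and $p=\infty$. Let $L=\lfloor\frac12\log_2h^{-s}\rfloor\asymp\log n$. For each multiple $y$ of $w_L$ in $[2a-1,1-2a]$, let $P_y$ be the law in Lemma 3 with
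$$u_j=u_{w_j,y},\qquad b_j=hw_j,\qquad \epsilon_j=\epsilon w_j^{-1/2},\qquad L<j\le2L .$$
The lemma applies for large $n$, because $\sum_j\epsilon_j\sup|u_j|\le C\epsilon4^L\le Cc_1$. It gives
$$[m_d(\cdot;\phi)]_s\le Cc_1\sup|\phi^{(s)}|,\qquad \mathrm{KL}(P_y^n,P_0^n)\le Cc_1^2L,\qquad F_1(y)=\frac{1+y}2+c_2L\epsilon .$$
Thus $P_y\in\mathcal Q_s$.

Under $P_y$, $F_1$ agrees with the uniform distribution function outside $(y-w_{L+1},y+w_{L+1})$. So at $\theta=(1+y)/2$, we have $\tau(\theta)=0$ under $P_0$ and under every other $P_{y'}$. Under $P_y$, $|\tau(\theta)|\ge c_2L\epsilon$, because the density is below one. There are at least $c2^L$ such laws. For small $c_1$, Fano's inequality (Tsybakov, 2009, Theorem 2.5) gives a lower bound of order $L\epsilon\asymp\varrho_n$. ∎

### A.6 Proof of Theorem 3

Let $\mathcal E_n$ be the event that all $\mathcal E(h_j)$, $j\le J$, hold and that the eigenvalues of
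$$N^{-1}\sum_{i:\,h_1<X_i\le h}K(X_i/h)^2\rho(X_i/h)\rho(X_i/h)'$$
exceed a small constant. As in Lemma 1, $P(\mathcal E_n)\to1$ uniformly in $P$. On $\mathcal E_n$ the matrix $\Gamma^+(h)$ is bounded, so
$$N\sum_{i:\,h_1<X_i\le h}\omega_i(h)^2\ge c.\tag{A.10}$$
Take any sequence of laws in the class, and condition on any sequence of values of the $X_i$ in $\mathcal E_n$. It suffices to show that every subsequence has a further subsequence along which the conclusions hold.

**Step 1 (Gaussian limits).** Put $\mathbb G_{n,d}=\sqrt N(Z_{0,J}-F_dZ_*)/\pi_d$. By (A.6), (A.8), and (4.1),
$$\|\sqrt N(\hat F_d-F_d)-\mathbb G_{n,d}\|=o_p(1).$$
Let $\mathbb G_n^\xi$ be obtained by multiplying the $i$-th summand of $\mathbb G_n=(\mathbb G_{n,0},\mathbb G_{n,1})$ by $\xi_i$. Let $\xi'$ be an independent copy of the multipliers.

For fixed $k$, $NE\int_{-1}^1(Z_{0,k}^2+Z_{0,k}'^2)$ is bounded, so $\sqrt NZ_{0,k}$ is tight in $C[-1,1]$. By (A.8), the remaining levels are uniformly small for large $k$. Since the $F_d$ are uniformly Lipschitz, $\mathbb G_n$ is tight. Lemma 2 gives the same bounds with multipliers.

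Pass to a subsequence along which $(\mathbb G_n,\mathbb G_n^\xi,\mathbb G_n^{\xi'})$ converges weakly. The summands of $\mathbb G_n$ are bounded by $C\sqrt Nw_J\to0$ and its variances are bounded, so Lyapunov's condition holds for the triple. The three processes are uncorrelated and have the same covariance function. The limit therefore consists of three independent copies of a centered continuous Gaussian process $\mathbb G$.

**Step 2 (estimated residuals).** Fix a level $j$ and a side. Write $m(x)=m_d(x;\psi_{j,y})$, and let $\hat m_j$ be the fitted intercept. Replacing the true residuals by the estimated ones changes the multiplier sum by
$$\sqrt N\sum_i\xi_i\omega_i^\pm(h_j)\{m(X_i)-m(0^\pm)\}+\{m(0^\pm)-\hat m_j\}\sqrt N\sum_i\xi_i\omega_i^\pm(h_j).$$
By Lemma 2, the first terms obey the bound (A.8). For each fixed $j$, their expected norm is $O(h)$, by the Lipschitz property in Step 1 of Appendix A.5. Their sum over $j$ is therefore $o_p(1)$.

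For the second terms, the one-sided versions of (A.8) and of the bias bound give $\sum_j\|\hat m_j-m(0^\pm)\|=O_p(N^{-1/2})$. Moreover,
$$E\Big|\sqrt N\sum_i\xi_i\omega_i^\pm(h_j)\Big|\le Cw_J^{-\gamma/2}\le CN^{1/4}.$$
Their sum is thus $O_p(N^{-1/4})$. The residuals $\hat e_i(d)$ are handled like level zero, and $\hat\pi_d$ and $\hat F_d$ are consistent. Hence $\|\hat{\mathbb G}_d-\mathbb G_{n,d}^\xi\|=o_p(1)$.

**Step 3 (nondegeneracy).** Let $y_1=Q_1(1/2)$. We show that for large $n$, all $y_0\in[-1,1]$, and all real $\lambda$,
$$\operatorname{Var}\{\mathbb G_{n,1}(y_1)+\lambda\mathbb G_{n,0}(y_0)\}\ge c.\tag{A.11}$$
An observation with $h_1<X_i\le h$ has no weight at levels $j\ge1$. On $\{D_i=1\}$, its summand equals $\sqrt N\omega_i(h)H(y_1-Y_i)/\pi_1$ plus a constant.

The definition of $F_1$ gives $\mu_1(0^+,y)\ge\pi_1F_1(y)$ and $m_1(0^+;1)-\mu_1(0^+,y)\ge\pi_1\{1-F_1(y)\}$. By (A.5), the events
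$$\{D_i=1,\ Y_i\le Q_1(a)\}\quad\text{and}\quad\{D_i=1,\ Y_i>Q_1(1-a)\}$$
each have probability at least $a/(2M)$ for large $n$. Since $F_1$ is Lipschitz, $Q_1(a)\le y_1-c'$ and $Q_1(1-a)\ge y_1+c'$ for some $c'>0$. The values of $H(y_1-Y_i)$ on the two events therefore differ by at least $H(c')-H(-c')>0$. The summand has variance at least $cN\omega_i(h)^2$, and (A.10) gives (A.11).

**Step 4 (part (i)).** We use two standard facts.

- A continuous seminorm of a centered Gaussian element of a separable Banach space has a continuous distribution function, unless it is almost surely zero. This follows from Davydov, Lifshits, and Smorodina (1998, Theorem 11.1), since zero belongs to the support.
- Suppose a statistic and two conditionally independent bootstrap replicates converge jointly to three independent copies of a continuously distributed variable. Then the statistic is at most its conditional bootstrap $(1-\alpha)$-quantile with probability tending to $1-\alpha$ (Bücher and Kojadinovic, 2019, Lemma 4.2).

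By Steps 1–3, these facts apply to $\max_d\|\mathbb G_d\|$. They give the first claim of part (i), and tightness gives $\hat\delta=O_p(N^{-1/2})$. On the coverage event, $\hat Q_d(\theta-\hat\delta)\le Q_d(\theta)\le\hat Q_d(\theta+\hat\delta)$, so (3.2) covers $\tau$. Its width follows from (A.9).

**Step 5 (part (ii)).** Let $\check F=F_d+N^{-1/2}G_n$ with $G_n$ tight in $C[-1,1]$, and let $\check Q$ be its left inverse on $[-1,1]$. With probability tending to one, continuity gives $\check F(\check Q(\theta))=\theta$ for all $\theta\in[a,1-a]$. Hence
$$\check Q(\theta)=Q_d\big(\theta-N^{-1/2}G_n(\check Q(\theta))\big).$$
Equicontinuity of $Q_d'$ and of $G_n$ now gives, uniformly in $\theta$,
$$\sqrt N\{\check Q(\theta)-Q_d(\theta)\}=-Q_d'(\theta)\,G_n(Q_d(\theta))+o_p(1).$$
Apply this with $G_n=\sqrt N(\hat F_d-F_d)$ and with $G_n=\sqrt N(\hat F_d-F_d)+\hat{\mathbb G}_d$.

By the Arzelà–Ascoli theorem, we may assume that $Q_d$ and $Q_d'$ converge uniformly on $[a,1-a]$, to $\bar Q_d$ and $\bar Q_d'$. Then $\sqrt N(\hat\tau-\tau)$ and two replicates of $\sqrt N(\hat\tau^\xi-\hat\tau)$ converge to independent copies of
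$$\bar Q_0'\cdot(\mathbb G_0\circ\bar Q_0)-\bar Q_1'\cdot(\mathbb G_1\circ\bar Q_1).$$
Since $\bar Q_1'\ge1/(2M^2)$, (A.11) shows that this process has positive variance at $\theta=1/2$. The two facts in Step 4 complete the proof. ∎

### A.7 Proof of Proposition 2

Let $G$ be the distribution function of $V$. Then $F_0=F_1=G$, $Q_d(\theta)=2\theta-1$, $\pi_1=1/2$, and
$$\mu_0(x,y)=\tfrac12 1\{x<0\}G(y),\qquad \mu_1(x,y)=\tfrac12 1\{x>0\}G(y)+\frac{(y-x+\eta_0)_+-(y-x-\eta_0)_+}{4\eta_0}.$$
By symmetrization and Lévy's inequality, the conditionally centered numerators and denominators of the conventional estimators $\tilde F_d$ are $O_p(N^{-1/2})=o_p(h)$, uniformly in $y$. The denominators have no conditional bias, and neither does the numerator for $d=0$. Hence $\|\tilde Q_0-Q_0\|=o_p(h)$.

Let $K^*$ be the right-hand equivalent kernel, and put $B(t)=\int_0^1(u-t)_+K^*(u)\,du$. Since $B''=K^*$ and $\int_0^1K^*=1$, there is $t\in(0,1)$ with $B(t)\ne0$. Let $\varsigma$ be the sign of $B(t)$, and let $y_n=-\varsigma\eta_0+th$.

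For small $h$ and $|x|\le h$, $\mu_1(x,y_n)$ equals $\varsigma(x-th)_+/(4\eta_0)$ plus a function that is affine on each side. For polynomial order at least one, the affine part causes no bias, and the law of large numbers gives
$$\tilde F_1(y_n)-F_1(y_n)=\frac{|B(t)|}{2\eta_0}\,h+o_p(h).$$
For order zero, take instead the point $y_n=0$. There $\mu_1(\cdot,0)$ has slope $-1/(4\eta_0)$ on both sides, and the same slope holds for all $y$ near zero. So $\tilde F_1-F_1=-c'h+o_p(h)$ uniformly near zero, for some $c'>0$. Since $\tilde F_1$ is uniformly consistent, $\tilde Q_1(1/2)\ge c'h$ with probability tending to one, which proves the claim in this case.

For order at least one, put $c=|B(t)|/(4\eta_0)$ and $\theta_n=F_1(y_n)+ch$. Then $\theta_n\in[a,1-a]$ for large $n$. With probability tending to one, $\tilde F_1(y_n)\ge\theta_n$, so
$$\tilde Q_1(\theta_n)\le y_n=Q_1(\theta_n)-2ch .$$
Thus $\|\tilde\tau-\tau\|\ge ch$ with probability tending to one. The coverage claim follows because $N^{-1/2}=o(h)$. ∎
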